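# Consensus at Finite Speed: How Selective State Space Models Sort Long Contexts by Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective state space models (SSMs) can drive a fixed number of tokens to consensus as depth grows. This is known when one channel dominates the others, or when all channels are identical. Mamba-2 fits neither description: its heads have different step sizes and decay rates, and its contexts are much longer than its depth. What does the recurrence do to a long context when the heads compete?

We answer this question for small step sizes and for inputs in a cone on which the interaction kernel is positive. Consensus advances along the sequence at a finite speed, which we compute exactly. Under explicit conditions on the weights, the tokens ahead of it split into consecutive, mutually orthogonal blocks, each aligned with the projection of the first token onto one head. A finite recursion gives the heads that appear and the lengths of their blocks. For constant steps, it reduces to a convex hull. In particular, with fixed weights and no gate, the recurrence can turn a sequence of identical tokens into a nearly isotropic one before collapsing it again.

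## I. Introduction

Repeated layers of attention make the tokens of a transformer cluster [1]–[3]. Selective SSMs [4], [5] replace attention by a recurrence in order to process long sequences, and it is natural to ask whether they lose token diversity in the same way.

The results so far point to consensus. After the scalar analysis of Vo et al. [6], Silvestre, Rodríguez Abella and Tabuada [7] modeled Mamba-2 as a flow on a product of spheres. They proved local exponential stability of consensus when a single channel has the largest weight between every pair of tokens. For identical channels, Nguyen et al. [8] proved that almost every input converges to the first token up to sign, given a symmetric kernel that is positive at that token. Also for identical channels, Cheng et al. [9] showed under a positivity condition that a depth linear in the context length suffices.

None of these settings allows the heads to compete. The head with the largest step size has the largest weight at short lags. Unless it also has the smallest decay rate, another head overtakes it at long lags, and the dominance assumption of [7] fails on long contexts. Which direction do the tokens choose then?

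We show that the choice depends on their position. Suppose that the heads have small constant steps $\Delta^1>\dots>\Delta^H$ and decay rates $\alpha^\mu$. At large depth $t$, measured in suitable units, token $i$ aligns with the projection of the first token onto the head:

$$\arg\min_{\mu}\Big(\frac{\Delta^1}{\Delta^\mu}\,t+\alpha^\mu\, i\Big).\tag{1}$$

The reason is that the first token sees only itself, so every head other than the first fades in it exponentially with depth. A head with a smaller decay rate, however, is amplified from each token to the next. What remains of it in the first token therefore reappears at full strength further along the sequence.

We make three contributions:

1. We compute the exact speed of consensus, with input-dependent steps and a time-varying kernel. No input, inside or outside the cone, exceeds this speed (Theorem 4.1).
2. We determine the blocks ahead of the consensus, for any number of heads of any dimensions (Theorem 5.1).
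3. We obtain the limiting spectrum of the token Gram matrix at depths proportional to the context length, and show that it can be flat (Corollary 6.1).

Amplification along a cascade is known in control as string instability [10]. Fronts driven by a distant, exponentially small tail were found in reaction–diffusion systems by Holzer and Scheel [11] and by Girardin and Lam [12]. Our tracking of exponential rates along rays, one front at a time, is inspired by the geometric optics method [13] and its use for three competing species in [14]. The proofs are self-contained.

### Notations

The unit sphere of $\mathbb R^n$ is $\mathbb S^{n-1}$, and $\pi(x)=x/|x|$. Matrix norms are operator norms, and $]a,b[$ is an open interval. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend neither on the step scale $\varepsilon$ nor on the tokens after the first. The symbol $o(1)$ refers to $t\to\infty$ at fixed $\varepsilon$, uniformly over the tokens under consideration.

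## II. Dynamics of multi-head selective state space models

Split $\mathbb R^n=\mathbb R^{n_1}\oplus\dots\oplus\mathbb R^{n_H}$ into $H$ heads, and let $z^\mu\in\mathbb R^n$ be the orthogonal projection of $z$ onto head $\mu$. We study the continuous-time model of [7], with parameters shared inside each head:

$$\boxed{\dot z_i=(\mathbb I_n-z_iz_i^\top)\sum_{j=1}^i\kappa(t,z_i,z_j)\sum_{\mu=1}^H\lambda_{ij}^\mu\,z_j^\mu,}\tag{2}$$

where $z_i\in\mathbb S^{n-1}$ and:

$$\lambda_{ij}^\mu=\Delta^\mu(z_j)\exp\Big(-\alpha^\mu\sum_{l=j+1}^i\Delta^\mu(z_l)\Big).$$

The *interaction kernel* $\kappa$ is bounded, continuous, and Lipschitz in its last two arguments uniformly in $t$. This includes the kernel $z^\top S_{BC}(t)z'$ of [7] and its SiLU variant. One channel per head gives the channelwise model of [7].

Token $i$ depends only on tokens $1,\dots,i$. We may therefore take an infinite input $(z_i(0))_{i\ge1}$ and regard a context of length $\ell$ as its prefix.

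Mamba initializes its steps between $10^{-3}$ and $10^{-1}$ [4]. We make this small scale explicit in the bias:

$$\Delta^\mu(z)=\operatorname{softplus}(W^\mu z+\beta^\mu+\log\varepsilon)=\log\big(1+\varepsilon\,\delta^\mu(z)\big),$$

where $\delta^\mu(z)=\exp(W^\mu z+\beta^\mu)$. Both theorems concern a fixed small $\varepsilon$ and the limit $t\to\infty$.

## III. Assumptions on the parameters

**Assumption 3.1.** There are closed convex cones $\mathcal C^\mu\subset\mathbb R^{n_\mu}$, containing no line, such that $\Omega=\mathbb S^{n-1}\cap(\mathcal C^1+\dots+\mathcal C^H)$ satisfies:

1. $z_1(0)\in\Omega$, and $z_1^\mu(0)\neq0$ for each $\mu$.
2. $\kappa$ has a positive lower bound on $[0,\infty[\,\times\,\Omega\times\Omega$.
3. $\delta^1>\delta^\mu$ on $\Omega$ for each $\mu\ne1$.

In addition, the decay rates $\alpha^\mu$ are positive and pairwise distinct.

We fix the first token and define the orthonormal vectors $\zeta_\mu=\pi(z_1^\mu(0))$. An input is *admissible* if all its tokens lie in $\Omega$. Replacing $t$ by $\int_0^t\kappa(s,\zeta_1,\zeta_1)\,ds$, we measure depth so that:

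$$\kappa(t,\zeta_1,\zeta_1)=1.$$

**Remark 3.1.** Admissibility is a head-by-head version of the usual hemisphere condition, and positivity of the kernel on a cone is also assumed in [9]. For instance, $\Omega$ can be the whole nonnegative orthant of the sphere when the entries of $S_{BC}(t)$ are uniformly positive. For constant steps, item 3) only says that the largest step is unique and labels its head.

An admissible input stays in $\Omega$. Indeed, if $\kappa$ is replaced by $\max\{\kappa,0\}$, variation of constants and induction on $i$ give $z_i^\mu(t)\in\mathcal C^\mu$. That solution then also solves (2).

We now reduce (2) to scalar equations. Choose $u\in\mathbb R^n$ with $u^\top z\ge1$ on $\Omega$. Set $x_i=z_i/u^\top z_i$ and $\hat\zeta_\mu=\zeta_\mu/u^\top\zeta_\mu$. The *share* and the *deviation* of head $\mu$ are:

$$m_i^\mu=u^\top x_i^\mu,\qquad d_i^\mu=|x_i^\mu-m_i^\mu\hat\zeta_\mu|.$$

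For admissible inputs we have $|x_i^\mu|\le m_i^\mu$ and $\sum_\mu m_i^\mu=1$. Hence, for each head $\nu$:

$$|z_i-\zeta_\nu|\le C\Big(d_i^\nu+\sum_{\mu\ne\nu}m_i^\mu\Big).\tag{3}$$

Let $\hat\kappa(t,z,z')=\kappa(t,z,z')\,u^\top z'/u^\top z$, and define:

$$A_{ij}^\mu=\hat\kappa(t,z_i,z_j)\lambda_{ij}^\mu,\qquad Y_i^\mu=\sum_{j\le i}A_{ij}^\mu m_j^\mu,\qquad r_i=\sum_\mu Y_i^\mu.$$

Differentiating $x_i$ gives $\dot x_i^\mu=\sum_{j\le i}A_{ij}^\mu x_j^\mu-r_ix_i^\mu$. Along a given solution, consider the linear operators:

$$\mathcal L^\mu f_i=\dot f_i+r_if_i-\sum_{j\le i}A_{ij}^\mu f_j.$$

Then $\mathcal L^\mu m^\mu=0$, and $\mathcal L^\mu d^\mu\le0$ almost everywhere. Moreover, $d_1^\mu\equiv0$.

Choose $\omega\in\,]0,1[$ such that $\alpha^\mu\Delta^\mu\ge2\omega\varepsilon$ on the sphere for every $\mu$ and all small $\varepsilon$. For some constant $P$:

$$c\,\varepsilon e^{-P\varepsilon(i-j)}\le A_{ij}^\mu\le C\varepsilon e^{-2\omega\varepsilon(i-j)},\qquad r_i\le C.\tag{4}$$

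Let $N=\lceil1/\varepsilon\rceil$. Since the shares sum to one, (4) gives a constant $r_0>0$ with $r_i\ge2r_0$ for $i\ge N$. For $p\ge-\omega$, define:

$$F_i^\mu(t,p)=\sum_{j\le i}A_{ij}^\mu e^{-\varepsilon p(i-j)}-r_i.$$

For $p>0$ the sum is at most $C(\varepsilon+1/p)$. Enlarging $P$ and taking $\varepsilon$ small, we obtain:

$$|F_i^\mu|\le C,\qquad F_i^\mu(t,p)\le-r_0\quad\text{for }p\ge P,\ i\ge N.\tag{5}$$

We also take $P>1+\max_{\mu,\nu}|s_\nu^\mu|$, where:

$$s_\nu^\mu=\delta^\mu(\zeta_\nu)\,(\alpha^\nu-\alpha^\mu).$$

As we will see, $\varepsilon s_\nu^\mu$ approximates the growth rate of head $\mu$, per token, along a stretch of tokens aligned with $\zeta_\nu$.

## IV. The speed of consensus

We follow the exponential size of the shares and deviations along rays $i\approx at$.

**Definition 4.1.** For $a\ge0$, let $j_a(t)=\lfloor at\rfloor+N$.

1. The *sector* $[a,b]$ is the set of pairs $(t,i)$ with $j_a(t)<i\le j_b(t)$.
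2. The *exponents* of a nonnegative family $f=(f_i(t))$ are:
$$E^+(f,a)=\limsup_{t\to\infty}\frac1{\varepsilon t}\log\max_{j\le j_a(t)}e^{-\omega\varepsilon(j_a(t)-j)}f_j(t),$$
$$E^-(f,a)=\liminf_{t\to\infty}\frac1{\varepsilon t}\log f_{j_a(t)}(t).$$
3. An open interval $I\subset\,]0,\infty[$ is a *$(\nu,\sigma)$-block* if $|z_i(t)-\zeta_\nu|\le\sigma+o(1)$ for $i/t$ in each compact subset of $I$. If $\sigma=0$, it is a *$\nu$-block*.

Inside a block, $F$ can be computed. Writing $\Delta=\Delta^\mu(\zeta_\nu)$, let:

$$G_\nu^\mu(p)=\frac{\Delta}{1-e^{-\alpha^\mu\Delta-\varepsilon p}}.$$

If $[a,b]$ lies in a $(\nu,\sigma)$-block, then on the sector $[a,b]$:

$$F_i^\mu(t,p)=\kappa(t,\zeta_\nu,\zeta_\nu)\big(G_\nu^\mu(p)-G_\nu^\nu(0)\big)+O(\sigma)+o(1).\tag{6}$$

To see this, replace every token by $\zeta_\nu$. For lags $l=i-j$ up to a small multiple of $t$, each term of $F$ changes by at most $C(\sigma+o(1))\,\varepsilon(1+\varepsilon l)e^{-\omega\varepsilon l}$. By (4), longer lags contribute $o(1)$. Expanding in $\varepsilon$, for bounded $p\ge-\omega$, we also have:

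$$G_\nu^\mu(p)-G_\nu^\nu(0)=\frac{s_\nu^\mu-p}{\alpha^\nu\big(\alpha^\mu\delta^\mu(\zeta_\nu)+p\big)}+O(\varepsilon).\tag{7}$$

Below, $R>P$ is a constant chosen before $\varepsilon$, large enough to bound the rays and exponent bounds that we use. The next result is proved in the Appendix.

**Proposition 4.1 (Propagation of exponents).** Let $\varepsilon$ be small, $0\le a<\xi<b\le R$, $|v|\le R$ and $-\omega\le p\le P$. Let $f$ be bounded, nonnegative and locally Lipschitz in $t$, and let $\gamma>0$.

1. Suppose that $\mathcal L^\mu f\le0$, that $E^+(f,a)\le v$, and that $F_i^\mu(t,p)\le\varepsilon(v-pa)-\gamma$ on the sector $[a,b]$ for large $t$. Then $E^+(f,\xi)\le v+p(\xi-a)$.
2. Suppose that $f$ is $C^1$ and $E^-(f,a)\ge v$. Suppose also that, on the sector $[a,b]$, we have $\mathcal L^\mu f\ge0$ for large $t$, and $F_i^\mu(t,p)\ge\varepsilon(v-pa)+\gamma$ for large $t$ and $i$. Then $E^-(f,\xi)\ge v+p(\xi-a)$.

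Item 2) uses $f$ and the bounds (4) only for $i\le j_b(t)$ and large $t$.

In either case we say that the bound *propagates with slope $p$*.

**Corollary 4.1.** Consider an admissible input, small $\varepsilon$, and $f\in\{m^\mu,d^\mu\}$.

1. Across any interval, upper bounds for $f$ propagate with slope $P$, and lower bounds for $m^\mu$ with slope $-P$.
2. If $E^+(f,a)<0$, then $f_i(t)\to0$ exponentially, uniformly for $i/t$ in a neighborhood of $a$.
3. Fix $\theta\in\,]0,\omega[$ before choosing $\varepsilon$. From one endpoint of a $\nu$-block to the other, upper bounds for $f$ propagate with slope $\max\{s_\nu^\mu+\theta,-\omega\}$. If $s_\nu^\mu\ge0$, lower bounds for $m^\mu$ propagate with slope $s_\nu^\mu-\theta$.

*Proof.* The upper bound in 1) follows from (5). For the lower bound, (4) gives:

$$\dot m_i^\mu\ge c\,\varepsilon e^{-P\varepsilon(i-j)}m_j^\mu-Cm_i^\mu.$$

Integrate this over $s\in[t-1,t]$, with $i=j_\xi(t)$ and $j=j_a(s)$.

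For 2), use 1) to find $\xi>a$ with $E^+(f,\xi)+2\omega(\xi-a)<0$. The definition of $E^+$ then gives exponential decay for $|i/t-a|\le\xi-a$.

For 3), equations (6) and (7) verify the hypotheses of Proposition 4.1 on compact subintervals of the block. Apply 1) to the two remaining end intervals and let their lengths tend to zero. ∎

The exponents at $a=0$ are set by the first token. Write $\Delta_\mu=\Delta^\mu(\zeta_1)$ and $\gamma_\mu=\Delta_1-\Delta_\mu$.

**Lemma 4.1 (The first tokens).** Let Assumption 3.1 hold. For an admissible input, $z_i(t)\to\zeta_1$ for each fixed $i$. For any input with this convergence property, each $m_i^\mu$ is eventually positive, and:

$$E^\pm(m^\mu,0)=-\gamma_\mu/\varepsilon,\qquad E^+(d^\mu,0)\le-\gamma_\mu/\varepsilon-c.$$

*Proof.* The shares satisfy:

$$\dot m_i^\mu=(1-m_i^\mu)Y_i^\mu-m_i^\mu\sum_{\mu'\ne\mu}Y_i^{\mu'}.\tag{8}$$

For $\mu=1$, the terms with $j=i$ add up to:

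$$\kappa(t,z_i,z_i)\,m_i^1\sum_{\mu'}\big(\Delta^1(z_i)-\Delta^{\mu'}(z_i)\big)m_i^{\mu'}\ge c\,\varepsilon\, m_i^1(1-m_i^1).$$

Thus $m_1^1\to1$, and $z_1\to\zeta_1$ by (3).

Now let $i\ge2$, and suppose that the preceding tokens converge to $\zeta_1$. Set $\Lambda_i=\sum_{j<i}A_{ij}^1\ge c\varepsilon$. Then $\dot m_i^1\ge\Lambda_i(1-m_i^1)-o(1)$, so $m_i^1\to1$. It follows that $r_i=A_{ii}^1+\Lambda_i+o(1)$ and $\dot d_i^1\le-\Lambda_id_i^1+o(1)$. Hence $z_i\to\zeta_1$.

Once the tokens converge, each $A_{ij}^\mu$ has a positive limit, and $\dot m_1^\mu/m_1^\mu\to-\gamma_\mu$. The ratios $w_i=m_i^\mu/m_1^\mu$ satisfy $w_1=1$ and:

$$\dot w_i=-(\Lambda_i+o(1))\,w_i+\sum_{j<i}A_{ij}^\mu w_j,\qquad i\ge2.$$

By induction, each has a positive limit. The ratios $d_i^\mu/m_1^\mu$ satisfy the corresponding inequality and vanish for $i=1$, so they decay at rate at least $c\varepsilon$. Only the first $N$ tokens enter the exponents at $0$, and the result follows. ∎

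Define the *amplification factors* and the *consensus speed*:

$$\varrho_\mu=e^{-\alpha^\mu\Delta_\mu}\Big(1+\frac{\Delta_\mu}{\Delta_1}\big(e^{\alpha^1\Delta_1}-1\big)\Big),\qquad \boxed{c_\star=\min_{\mu:\ \alpha^\mu<\alpha^1}\frac{\Delta_1-\Delta_\mu}{\log\varrho_\mu}.}$$

As $\varepsilon\to0$, the number $p_\mu=\varepsilon^{-1}\log\varrho_\mu$ tends to $s_1^\mu$. Hence $c_\star$ has a finite positive limit whenever $\alpha^1$ is not the smallest decay rate.

**Theorem 4.1 (Exact speed of consensus).** Let Assumption 3.1 hold, with $\alpha^1>\min_\mu\alpha^\mu$. For every sufficiently small $\varepsilon$:

1. If $\xi<c_\star$, then $\max_{i\le\xi t}|z_i(t)-\zeta_1|\to0$ exponentially, for every admissible input.
2. If $\xi>c_\star$, this maximum does not tend to zero for any choice of $z_2(0),z_3(0),\ldots\in\mathbb S^{n-1}$, admissible or not.

*Proof.* Let $\Lambda=\Delta_1/(e^{\alpha^1\Delta_1}-1)$. Substitution gives $G_1^\mu(p_\mu)=\Lambda+\Delta_\mu$ and $G_1^1(0)=\Lambda+\Delta_1$. Therefore:

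$$G_1^\mu(p_\mu)-G_1^1(0)=-\gamma_\mu.\tag{9}$$

Note that $G_1^\mu$ is strictly decreasing.

*Item 1).* Let $f$ range over $d^1$ and the shares $m^\mu$ with $\mu\ne1$. Lemma 4.1 gives bounds $E^+(f,0)\le v_f\le-c$, with $v_f=-\gamma_\mu/\varepsilon$ for $f=m^\mu$.

Let $\xi^*$ be the supremum of the $\xi\le c_\star$ for which all these families decay exponentially, uniformly on $i\le\xi t$. Corollary 4.1 gives $\xi^*>0$, and $]0,\xi^*[$ is a $1$-block by (3). Suppose that $\xi^*<c_\star$.

If $f$ belongs to a head with $\alpha^\mu\ge\alpha^1$, then $s_1^\mu\le0$. Item 3) of Corollary 4.1, with a small fixed $\theta$, gives $E^+(f,\xi^*)\le v_f+\theta c_\star<0$.

Otherwise $f=m^\mu$ with $\alpha^\mu<\alpha^1$. Take $p\in\,]p_\mu,P]$ and $0<a<\xi<\xi^*$. We have $E^+(f,a)\le v$ with $v=v_f+Pa$. By (6) and (9), inside the block:

$$F_i^\mu(t,p)\longrightarrow G_1^\mu(p)-G_1^1(0)<-\gamma_\mu\le\varepsilon(v-pa).$$

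Propagate with slope $p$ from $a$ to $\xi$, and with slope $P$ from $\xi$ to $\xi^*$. Letting $a\to0$, $\xi\to\xi^*$ and $p\to p_\mu$ yields:

$$E^+(f,\xi^*)\le-\gamma_\mu/\varepsilon+p_\mu\xi^*<0.$$

By item 2) of Corollary 4.1, the exponential decay extends beyond $\xi^*$, a contradiction.

*Item 2).* Suppose that the maximum tends to zero. Choose $b\in\,]c_\star,\min\{\xi,c_\star+1\}[$, and a head $\mu$ attaining the minimum in $c_\star$.

For $j\le i\le j_b(t)$ and large $t$, the scalar variables are defined, $\hat\kappa(t,z_i,z_j)=1+o(1)$, and:

$$r_i=\sum_{l=0}^{i-1}\Delta_1e^{-\alpha^1\Delta_1l}+o(1).$$

Thus (4) and (5) hold in this region, with constants independent of the input. Choose $T$ such that, for $t\ge T$, we also have $|m_i^\mu|\le1$ in the region and $m_i^\mu>0$ for $i\le N$.

The later shares may be negative, so we add a correction. Let $\psi_i=Be^{\varepsilon P(i-bt)}$, with $B\ge1$ such that $\psi_i(T)\ge1$ for all $i$, and set $f=m^\mu+\psi$. By (5), $\mathcal L^\mu f_i\ge0$ for $i>N$. Moreover, $f_i\ge0$ for $i\le N$, at time $T$, and whenever a token enters the region. Induction on $i$ and Grönwall's inequality give $f\ge0$ throughout the region. The family $f$ is bounded there, and $E^-(f,0)\ge-\gamma_\mu/\varepsilon$.

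For $0<p<p_\mu$, as $t,i\to\infty$ in the region:

$$F_i^\mu(t,p)\longrightarrow G_1^\mu(p)-G_1^1(0)>-\gamma_\mu.$$

Item 2) of Proposition 4.1 gives $E^-(f,\xi')\ge-\gamma_\mu/\varepsilon+p\xi'$ for $\xi'\in\,]c_\star,b[$. This is positive for $p$ close to $p_\mu$, which contradicts the boundedness of $f$. ∎

Thus, on admissible inputs, depth $(1+o(1))\,\ell/c_\star$ brings the first $\ell$ tokens to their final consensus as $\ell\to\infty$. No smaller multiple of $\ell$ does so for all large $\ell$.

## V. The tokens ahead of the consensus

We now describe the tokens with $i>c_\star t$. Define continuous piecewise linear functions $U^\mu$, heads $\nu_k$ and breakpoints $\xi_k$ as follows:

1. Start from $\xi_0=0$, $\nu_1=1$ and $U^\mu(0)=\delta^\mu(\zeta_1)-\delta^1(\zeta_1)$.
2. From $\xi_{k-1}$, continue each $U^\mu$ with slope $s_{\nu_k}^\mu$.
3. Stop at the first $\xi_k>\xi_{k-1}$ at which some $U^\mu$ with $\mu\ne\nu_k$ vanishes. Call this head $\nu_{k+1}$, and repeat.

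Only heads with $\alpha^\mu<\alpha^{\nu_k}$ have positive slope. The recursion therefore ends after $K\le H$ stages, at the head with the smallest decay rate, and we set $\xi_K=\infty$.

We also need to measure how much the kernel can favor one head over another. For $\nu\ne\mu$, let $z(\varphi)=\cos\varphi\,\zeta_\nu+\sin\varphi\,\zeta_\mu$, and define the *distortion*:

$$\chi(\nu,\mu)=\sup\frac{\kappa(t,z(\varphi),z(\varphi'))\,\cos\varphi'/\cos\varphi}{\kappa(t,z(\varphi),z(\varphi''))\,\sin\varphi''/\sin\varphi}.$$

The supremum is over $t\ge0$, $\varphi\in\,]0,\pi/2[$ and $\varphi',\varphi''\in[\varphi,\pi/2]$.

**Assumption 5.1.** For each $k<K$, the head $\nu_{k+1}$ is unique, and $\alpha^{\nu_k}>\chi(\nu_k,\nu_{k+1})\,\alpha^{\nu_{k+1}}$.

**Remark 5.1.** The distortion is at most the ratio of the upper and lower bounds of $\kappa$ on $\Omega$. For $S_{BC}(t)=\mathbb I_n+Q(t)$ with $z^\top Q(t)z'\ge0$ on $\Omega$, we have $\chi\le1+\sup_t\|Q(t)\|$. This follows from:

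$$\cos(\varphi''-\varphi)\sin\varphi''-\sin\varphi=\cos\varphi''\sin(\varphi''-\varphi)\ge0.$$

Hence any distinct decay rates satisfy the inequality in Assumption 5.1 when $Q$ is small enough.

The next result, proved in the Appendix, shows that a head whose exponent is close to zero takes over shortly afterwards.

**Proposition 5.1 (Passage between two heads).** Let $\alpha^\nu>\chi(\nu,\mu)\,\alpha^\mu$ and $\sigma>0$. There is $q>0$, independent of $\varepsilon$, such that the following holds for small $\varepsilon$ and admissible inputs.

Let $0<a<b\le R$ and $0\le h\le R$, with $E^-(m^\mu,a)\ge-h$. Suppose that $d^\nu$, $d^\mu$ and the shares of all other heads tend to zero, uniformly for $i/t$ in a neighborhood of $[a,b]$. Then $]a+h/q,\,b[$ is a $(\mu,\sigma)$-block.

**Theorem 5.1 (Sorting by head).** Let Assumptions 3.1 and 5.1 hold, and let $\eta>0$. For every sufficiently small $\varepsilon$, every admissible input and every $k\le K$:

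$$\boxed{z_i(t)\longrightarrow\frac{z_1^{\nu_k}(0)}{|z_1^{\nu_k}(0)|}\qquad\text{for}\quad \xi_{k-1}+\eta\le\frac it\le\min\Big\{\xi_k-\eta,\frac1\eta\Big\}.}$$

The convergence is exponential in $t$ and uniform over these tokens.

*Proof.* Let $\Xi=\max\{1/\eta,\xi_{K-1}+1\}$. We choose a small $\theta>0$, and then a small $\varepsilon$. Constants in this proof may depend on $\Xi$, but not on $\theta$.

Consider the following statement $(\mathrm H_k)$. There is $a\in[\xi_{k-1},\xi_{k-1}+C\theta]$ such that:

- (a) $U^\mu(a)-C\theta\le E^-(m^\mu,a)\le E^+(m^\mu,a)\le U^\mu(a)+C\theta$ whenever $\alpha^\mu<\alpha^{\nu_k}$.
- (b) $E^+(d^\mu,a)\le U^\mu(a)-c$ whenever $\alpha^\mu\le\alpha^{\nu_k}$.
- (c) $E^+(m^\mu,a)<0$ whenever $\alpha^\mu>\alpha^{\nu_k}$.

**Base case.** Since $-\gamma_\mu/\varepsilon=U^\mu(0)+O(\varepsilon)$, Lemma 4.1 gives $(\mathrm H_1)$ with $a=0$.

**Induction hypothesis.** Suppose that $(\mathrm H_k)$ holds, and write $\nu=\nu_k$.

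**Inductive step.** We first construct the $k$-th block. Let $\mathcal F$ consist of $d^\nu$ and the shares $m^\mu$ with $\mu\ne\nu$. We have $U^\nu=0$ on $[\xi_{k-1},\xi_k]$. The absence of ties gives $U^\mu(\xi_{k-1})<0$ when $\alpha^\mu<\alpha^\nu$. Hence every family in $\mathcal F$ has negative upper exponent at $a$. By Corollary 4.1 and (3), some interval $]a,\xi[$ is a $\nu$-block.

Take any such block with $\xi\le\min\{\xi_k,\Xi\}$. By item 3) of Corollary 4.1, the bounds (a) and (b) hold at $\xi$, with new constants that do not depend on $\xi$. The same item gives:

$$E^+(m^\mu,\xi)\le-c\,(\xi-a)\qquad\text{whenever }\alpha^\mu>\alpha^\nu.\tag{10}$$

If $k=K$, set $a'=\Xi$. If $k<K$, note that $U^\mu(\xi)\le-c(\xi_k-\xi)$ whenever $\alpha^\mu<\alpha^\nu$. In this case set $a'=\xi_k-C'\theta$, with $C'$ large enough to make the upper bounds in (a) negative for $\xi\le a'$.

In both cases, if $]a,\xi[$ is a $\nu$-block and $\xi\le a'$, all families in $\mathcal F$ have negative upper exponent at $\xi$. The block then extends beyond $\xi$. Taking the supremum over such $\xi$, we find that these exponents are negative on all of $[a,a']$. Compactness and Corollary 4.1 give exponential convergence to $\zeta_\nu$, uniformly for $i/t\in[a,a']$. For small $\theta$, this is the assertion of the theorem for $k$.

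It remains to prove $(\mathrm H_{k+1})$ when $k<K$. Write $\mu=\nu_{k+1}$. At $a'$, the deviations $d^\nu,d^\mu$ and the shares of all other heads have upper exponents at most $-c$. This follows from (a), (b), (10) and the uniqueness of $\nu_{k+1}$. Propagating with slope $P$, these exponents stay negative on $[a',a'+w]$, where $w>0$ depends on neither $\theta$ nor $\varepsilon$. Also, (a) gives $E^-(m^\mu,a')\ge-C\theta$.

Let $p=\max\{s_\mu^\nu/2,-\omega\}$, so that $s_\mu^\nu<p<0$. By (6) and (7), we can fix $\sigma>0$, independently of $\theta$ and $\varepsilon$, such that $F_i^\nu(t,p)\le-c$ for large $t$ inside every $(\mu,\sigma)$-block. Proposition 5.1 shows that:

$$I=\,]a'+C\theta,\ a'+w[$$

is such a block. Since $m^\nu\le1$, we have $E^+(m^\nu,\cdot)\le0$ everywhere. Propagation with slope $p<0$ therefore gives $E^+(m^\nu,\xi)<0$ for every $\xi\in I$.

Choose $a''\in I$ with $\xi_k\le a''\le\xi_k+C\theta$. Every share except $m^\mu$ has negative upper exponent at $a''$, which gives (c). The bounds (a) and (b) pass from $a'$ to $a''$ with slopes $\pm P$, at a cost $O(\theta)$. This proves $(\mathrm H_{k+1})$. ∎

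**Corollary 5.1 (Convex hull rule).** If $W^\mu=0$ for all $\mu$, then the head assigned to $\xi=i/t$ in Theorem 5.1 minimizes:

$$L^\mu(\xi)=\delta^1/\delta^\mu+\alpha^\mu\xi.$$

The heads $\nu_1,\dots,\nu_K$ are the vertices of the lower-left boundary of the convex hull of the points $(1/\delta^\mu,\alpha^\mu)$.

*Proof.* The functions $\delta^\mu\big(\min_{\mu'}L^{\mu'}-L^\mu\big)$ have the initial values and slopes prescribed for $U^\mu$, so they coincide with $U^\mu$. ∎

Since $\Delta^1/\Delta^\mu=\delta^1/\delta^\mu+O(\varepsilon)$, this is the rule (1). The kernel enters it only through the unit of depth.

## VI. Consequences for token diversity

The experiments in [7] measure consensus through the eigenvalues $\bar\lambda_k$ of the normalized Gram matrix and the participation ratio $(\sum_k\bar\lambda_k^2)^{-1}$. The nonzero eigenvalues are those of:

$$\Sigma_\ell(t)=\frac1\ell\sum_{i=1}^\ell z_i(t)z_i(t)^\top.$$

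**Corollary 6.1 (Gram spectrum).** Under Assumptions 3.1 and 5.1, for every admissible input and every $\xi>0$:

$$\lim_{\varepsilon\to0}\limsup_{\ell\to\infty}\Big\|\Sigma_\ell(\ell/\xi)-\sum_{k=1}^K\frac{\min\{\xi_k,\xi\}-\min\{\xi_{k-1},\xi\}}{\xi}\,\zeta_{\nu_k}\zeta_{\nu_k}^\top\Big\|=0.$$

*Proof.* For $\eta<1/\xi$, Theorem 5.1 covers all but an asymptotic fraction $2K\eta/\xi$ of the first $\ell$ tokens. Let $\eta\to0$. ∎

The vectors $\zeta_{\nu_k}$ are orthonormal, so the limiting eigenvalues are the relative lengths of the blocks.

As an example, take $n\ge2$ heads with one channel each, let $\Omega$ be the nonnegative orthant of the sphere, and set:

$$W^\mu=0,\qquad \delta^\mu=\frac1{1+\mu(\mu-1)/2},\qquad\alpha^\mu=n+1-\mu,\qquad S_{BC}=\mathbb I_n+\frac{\mathbf 1\mathbf 1^\top}{n^2}.$$

Here $L^{\mu+1}(\xi)-L^\mu(\xi)=\mu-\xi$, so every head appears and $\xi_k=k$ for $k<n$. Assumption 5.1 holds because:

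$$\chi\le1+\frac1n<\frac n{n-1}\le\frac{\alpha^\mu}{\alpha^{\mu+1}}.$$

Start with every token equal to $\mathbf 1/\sqrt n$, so that the participation ratio is $1$. At depth $\ell/n$, the matrix $\Sigma_\ell$ is arbitrarily close to $\mathbb I_n/n$ for small $\varepsilon$ and large $\ell$. The ratio is then close to its maximum value $n$. By Theorem 4.1, it returns to $1$ at depth $\ell/c_\star\approx\ell$. The weights in this example are constant, the matrix $S_{BC}$ is positive definite, and there is no gate.

## VII. Conclusion

Competing heads make the consensus of a selective SSM depend on the ratio between position and depth. The final consensus advances at the explicit speed $c_\star$. Ahead of it, the recurrence separates the first token into its head components and lays those selected by the recursion of Section V along the sequence. Convergence for each fixed context length is therefore compatible with a nearly maximal participation ratio at arbitrarily large depths.

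These results concern the ungated continuous-time model, with steps and decay rates whose parameters are shared across layers. We have not quantified how small $\varepsilon$ must be, and the block boundaries after the first are identified only as $\varepsilon\to0$. It remains open whether the same blocks form for almost every input outside the cone, and whether the distortion condition can be removed.

## Appendix

*Proof of Proposition 4.1.* For $v'$ with $|v'-v|\le1$, set $\phi_i=\exp\big(\varepsilon(v't+p(i-at))\big)$. Then:

$$\mathcal L^\mu\phi_i=\big(\varepsilon(v'-pa)-F_i^\mu(t,p)\big)\phi_i.\tag{11}$$

*Item 1).* Take $v'>v$ and $b'\in\,]\xi,b[$. To control the tokens beyond the sector, let:

$$\psi_i=\phi_i\exp\big(\varepsilon(P+\omega)(i-b't)\big).$$

This exponential has slope $p+P+\omega\ge P$, and $\dot\psi_i/\psi_i=O(\varepsilon)$. By (5), $\mathcal L^\mu\psi_i\ge r_0\psi_i/2$ for $i\ge N$ and small $\varepsilon$.

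On the sector, (11) gives $\mathcal L^\mu\phi_i\ge\gamma\phi_i$. Beyond it, $\mathcal L^\mu\phi_i\ge-C\phi_i$ and $\phi_i=o(\psi_i)$. Thus, for large $t$:

$$\mathcal L^\mu(\phi+\psi)_i\ge\gamma\phi_i,\qquad i>j_a(t).\tag{12}$$

For the same $i$, the bound $E^+(f,a)\le v$ and (4) give:

$$\sum_{j\le j_a(t)}A_{ij}^\mu f_j\le Ce^{-2\omega\varepsilon(i-j_a(t))}e^{\varepsilon t(v+o(1))}\le\gamma\phi_i.\tag{13}$$

The last inequality holds for large $t$, because $v'>v$ and $p\ge-\omega$.

Choose $T$ such that (12) and (13) hold for $t\ge T$. Then choose $B\ge1$ with $B\psi_i(T)\ge\sup f$ for all $i$. The difference $w=B(\phi+\psi)-f$ is nonnegative at time $T$ and satisfies:

$$\dot w_i+r_iw_i\ge\sum_{j_a(t)<j\le i}A_{ij}^\mu w_j,\qquad t\ge T,\quad i>j_a(t).$$

For each $i$, the times in question form an interval starting at $T$, possibly empty. Induction on $i$ and Grönwall's inequality give $w_i\ge0$ at these times.

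For $j_a(t)<i\le j_\xi(t)$ and large $t$, we have $\psi_i\le\phi_i$, hence $f_i\le2B\phi_i$. The tokens $j\le j_a(t)$ contribute at most $v-\omega(\xi-a)$ to $E^+(f,\xi)$. Since $p\ge-\omega$, we obtain $E^+(f,\xi)\le v'+p(\xi-a)$. Let $v'\to v$.

*Item 2).* Take $v'<v$. Choose $J\ge N$ so that the hypothesis on $F$ holds for $i>J$, and so that lags above $J$ contribute at most $\gamma/2$ to $\sum_jA_{ij}^\mu e^{-\varepsilon p(i-j)}$. For large $T$, define the cutoff:

$$g_i(t)=1-\exp\big(-\varepsilon(aT+N+b(t-T)-i)\big).$$

It satisfies:

$$\dot g_i=\varepsilon b(1-g_i),\qquad g_j=g_i+(1-g_i)(1-e^{-\varepsilon(i-j)}).$$

The region $\mathcal T=\{(t,i):t\ge T,\ i>j_a(t),\ g_i(t)\ge0\}$ lies in the sector. Each token that visits it does so during one interval of time, and enters with $g_i=0$.

We prove $f_i\ge\phi_ig_i$ on $\mathcal T$ by induction on $i$. It suffices to show that $\dot f_i>\frac d{dt}(\phi_ig_i)$ whenever $f_i=\phi_ig_i$. There are two cases.

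If $i\le j_a(t)+J$, then (4) gives:

$$\dot f_i\ge c\,\varepsilon e^{-P\varepsilon J}f_{j_a(t)}-C\phi_i.$$

Here $\phi_i=o(f_{j_a(t)})$ because $v'<v$, while $\frac d{dt}(\phi_ig_i)\le C\phi_i$. The strict inequality follows for large $T$.

If $i>j_a(t)+J$, the induction hypothesis applies to the $J$ preceding tokens. Therefore:

$$\dot f_i\ge\Big(\sum_{j=i-J}^iA_{ij}^\mu e^{-\varepsilon p(i-j)}-r_i\Big)\phi_ig_i+c_1(1-g_i)\phi_i,\tag{14}$$

where $c_1>0$ is a lower bound, independent of $\varepsilon$, for $\sum_{l=0}^Nc\,\varepsilon e^{-2P\varepsilon l}(1-e^{-\varepsilon l})$. The large bracket is at least $\varepsilon(v-pa)+\gamma/2$. On the other hand:

$$\frac d{dt}(\phi_ig_i)=\varepsilon(v'-pa)\phi_ig_i+\varepsilon b(1-g_i)\phi_i.$$

The strict inequality follows when $\varepsilon R<c_1$.

Finally, $g_{j_\xi(t)}(t)\to1$, so $E^-(f,\xi)\ge v'+p(\xi-a)$. Let $v'\to v$. ∎

*Proof of Proposition 5.1.* By (3), it suffices to prove $m_i^\mu\ge1-\sigma'-o(1)$ on compact subsets of the stated interval, for a small constant $\sigma'\in\,]0,1/2[$. Let $J=\lceil L/\varepsilon\rceil$, where $L\ge1$ and $q\in\,]0,1/L[$ will be chosen independently of $\varepsilon$.

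We first establish a growth estimate. Take $(t,i)$ in the sector $[a,b]$ with $t$ large, write $y=m_i^\mu$, and suppose that:

$$y\le1-\sigma',\qquad m_j^\mu\ge e^{-\varepsilon q(i-j)}y\quad\text{for }i-J\le j\le i.\tag{15}$$

We claim that:

$$\dot m_i^\mu\ge c\,\sigma'y.\tag{16}$$

This is clear for $y=0$, so let $y>0$. Set:

$$x(s)=(1-s)\hat\zeta_\nu+s\hat\zeta_\mu,\qquad k(s)=\hat\kappa\big(t,\pi(x(y)),\pi(x(s))\big).$$

If $\pi(x(y))=z(\varphi)$ and $\pi(x(s))=z(\varphi')$, then $s\ge y$ means $\varphi'\ge\varphi$. Writing $\kappa=\kappa(t,z(\varphi),z(\varphi'))$, we have:

$$k(s)\frac sy=\kappa\,\frac{\sin\varphi'}{\sin\varphi},\qquad k(s)\frac{1-s}{1-y}=\kappa\,\frac{\cos\varphi'}{\cos\varphi}.$$

Let $M=\min_{s\in[y,1]}k(s)s/y$, which lies in $[c,C]$. The definition of $\chi=\chi(\nu,\mu)$ gives, for $s\in[y,1]$:

$$k(s)\,s\ge My,\qquad k(s)(1-s)\le\chi M(1-y).\tag{17}$$

Put $\tau=qL+e^{-2\omega L}+\varepsilon$ and $s_j=\max\{m_j^\mu,y\}$. By (15) and the hypotheses of the proposition, for $i-J\le j\le i$ and large $t$:

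$$m_j^\mu=s_j(1+O(\tau)),\qquad m_j^\nu=1-s_j+O(\tau),\qquad\hat\kappa(t,z_i,z_j)=k(s_j)(1+O(\tau)).$$

The shares of the other heads are $O(\tau)$ for these $j$.

For any head $\mu'$, write $\rho_j=\exp(-\alpha^{\mu'}\Delta^{\mu'}(z_j))$, so that $\alpha^{\mu'}\Delta^{\mu'}(z_j)=(1-\rho_j)(1+O(\varepsilon))$. Whatever the tokens are, the following sum telescopes:

$$\alpha^{\mu'}\sum_{j=i-J}^i\lambda_{ij}^{\mu'}=(1+O(\varepsilon))\sum_{j=i-J}^i(1-\rho_j)\prod_{l=j+1}^i\rho_l=1+O(\tau).$$

Lags above $J$ contribute a nonnegative amount $O(\tau)$ to each $Y_i^{\mu'}$. Combining these facts with (17):

$$Y_i^\mu\ge y\Big(\frac M{\alpha^\mu}-C\tau\Big),\qquad\sum_{\mu'\ne\mu}Y_i^{\mu'}\le(1-y)\frac{\chi M}{\alpha^\nu}+C\tau.$$

Equation (8) now yields:

$$\dot m_i^\mu\ge y\Big((1-y)M\Big(\frac1{\alpha^\mu}-\frac\chi{\alpha^\nu}\Big)-C\tau\Big).$$

Since $\alpha^\nu>\chi\alpha^\mu$ and $1-y\ge\sigma'$, choosing $L$ large, and then $q$ and $\varepsilon$ small, proves (16).

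We now repeat the barrier argument from item 2) of Proposition 4.1, with the same $g$ and $\mathcal T$. Take $v'\in[-h-1,-h[$ and:

$$\phi_i=\min\Big\{1-\sigma',\ \exp\big(\varepsilon(v't+q(i-at))\big)\Big\}.$$

This function is nonincreasing in $t$, so the right derivative of $\phi_ig_i$ on $\mathcal T$ is at most $\varepsilon R\phi_i$. Also, $\phi_j\ge e^{-\varepsilon q(i-j)}\phi_i$ for $j\le i$.

Suppose that $m_i^\mu=\phi_ig_i$ at a point of $\mathcal T$. The case $i\le j_a(t)+J$ is unchanged. Otherwise, the induction hypothesis gives both (15) and (14), the latter with $p=q$. Hence:

$$\dot m_i^\mu\ge\phi_i\max\big\{c\,\sigma'g_i,\ c_1(1-g_i)-Cg_i\big\}.$$

The maximum has a positive lower bound over $g_i\in[0,1]$, independent of $\varepsilon$. It therefore exceeds $\varepsilon R$ for small $\varepsilon$, and $m_i^\mu\ge\phi_ig_i$ throughout $\mathcal T$.

For $i/t$ in a compact subset of $]a-v'/q,\,b[$, we have $\phi_i=1-\sigma'$ and $g_i\to1$. Letting $v'\to-h$ completes the proof. ∎
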